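\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{question}{Question}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}

\title{Simpler Massively Parallel Shortest Path Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short construction of approximate single-source shortest path (SSSP) oracles for $n$-vertex undirected graphs with polynomially bounded positive integer weights. It works in the heterogeneous Massively Parallel Computation (MPC) model, with one machine of memory $\tilde\Theta(n)$, further machines of memory $\Theta(n^\gamma)$ for a constant $\gamma\in(0,1]$, and total memory $\tilde O(|E|+n^{1+\gamma})$. With high probability, $O(\log\log n)$ rounds suffice to build an $O(1/\gamma)$-approximate oracle that answers queries in $O(1)$ rounds.

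This implies both main theorems of Chang and Quek (2026), whose oracle for the same setting is $O(1/\gamma^2)$-approximate and takes $O(\log^2\log n)$ rounds to build. In place of their recursive emulator and their hopsets, we run one ball-growing procedure on the large machine and then iterate one matrix product.
\end{abstract}

\tableofcontents

\section{Introduction}

We study how quickly the distances of a weighted graph can be approximated in the \emph{Massively Parallel Computation (MPC)} model~\cite{KSV10}. Throughout, the input $G=(V,E)$ is an undirected graph on $n$ vertices whose weights are positive integers bounded by $\poly(n)$.

\paragraph{The MPC Model.}
The edges of $G$ start out spread arbitrarily over a collection of machines. In each round, every machine computes locally and then exchanges messages with the others, sending and receiving no more than it can store. Memory is counted in $O(\log n)$-bit words, and $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors. In the \emph{near-linear} regime, all machines have memory $\tilde\Theta(n)$. The \emph{heterogeneous} regime of Fischer, Horowitz, and Oshman~\cite{FHO22} has just one such \emph{large} machine, denoted $M^*$. The other, \emph{small} machines have memory $\Theta(n^\gamma)$ for a constant $\gamma\in(0,1]$.

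\paragraph{SSSP Oracles.}
An \emph{$a$-approximate SSSP oracle} is a data structure, held by the machines, that takes a source $s$ and produces for every $v\in V$ a value $\delta(s,v)$ with $d_G(s,v)\le\delta(s,v)\le a\cdot d_G(s,v)$.

\paragraph{Previous Approaches.}
An $O(\log n)$-approximate oracle can be built in $O(1)$ rounds by placing a sparse spanner on $M^*$~\cite{DFKL21,FHO22}. With total memory $\tilde O(|E|+n^{1+\gamma})$, Dory and Matar~\cite{DM24} obtained constant-approximate distance oracles for unweighted graphs in $\poly(\log\log n)$ rounds. Chang and Quek~\cite{CQ26} then handled weighted graphs, building an $O(1/\gamma^2)$-approximate SSSP oracle in $O(\log^2\log n)$ rounds. In the near-linear regime with total memory $\tilde O(|E|+n^{1+c})$, they obtain approximation $O(1/c^2)$ in $O(\log\log n)$ rounds.

The main obstacle in the heterogeneous regime is to tell every vertex which $n^{\Omega(1)}$ vertices are roughly closest to it. The spanner on $M^*$ determines such lists, but they are too long for $M^*$ to send. Chang and Quek overcome this with an emulator assembled from $O(\log\log n)$ nested skeleton graphs, each needing its own spanners, hopset and nearest-neighbour computation.

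\begin{question}
Can a constant-approximate SSSP oracle for weighted graphs be built in the heterogeneous regime without this recursion?
\end{question}

\subsection{Our Contributions}

We show that it can, and the direct construction is also faster and more accurate. Below, \emph{w.h.p.} means with probability $1-1/\poly(n)$.

\begin{theorem}[Near-Linear MPC]\label{thm:linear}
Fix a constant $c\in(0,1]$. For $n$-vertex undirected graphs with polynomially bounded positive integer weights, an $O(1/c)$-approximate SSSP oracle with $O(1)$-round queries can be built w.h.p.\ in $O(\log\log n)$ rounds of near-linear MPC, using total memory $\tilde O(|E|+n^{1+c})$.
\end{theorem}

\begin{theorem}[Heterogeneous MPC]\label{thm:hetero}
Fix a constant $\gamma\in(0,1]$. For $n$-vertex undirected graphs with polynomially bounded positive integer weights, an $O(1/\gamma)$-approximate SSSP oracle with $O(1)$-round queries can be built w.h.p.\ in $O(\log\log n)$ rounds of heterogeneous MPC, using small machines of memory $\Theta(n^\gamma)$ and total memory $\tilde O(|E|+n^{1+\gamma})$.
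\end{theorem}

These statements imply Theorems~1 and~2 of~\cite{CQ26}. The only algorithmic results we use without proof are constant-round sorting and prefix sums, and the constant-round spanner algorithm. Chang and Quek use these as black boxes too.

\subsection{Related Work}

\paragraph{Congested Clique.}
Like~\cite{CQ26}, we follow an outline of Bui, Chandra, Chang, Dory, and Leitersdorf~\cite[Section~3.2]{BCC24}. It starts from a logarithmic approximation, finds exact distances to nearby vertices, passes to a smaller skeleton graph, and stores a spanner of that graph. The use of filtered matrix products to find nearby vertices comes from Censor-Hillel, Dory, Korhonen, and Leitersdorf~\cite{CDKL21}.

\paragraph{Balls, Covers and Skeleton Graphs.}
We define balls through a random sample, as Thorup and Zwick do~\cite{TZ05}. Our clusters are produced by the classical ball-growing method of Awerbuch~\cite{Awe85} and Awerbuch and Peleg~\cite{AP90}. Our skeleton graph is the \emph{subemulator} of Andoni, Stein, and Zhong~\cite{ASZ20}.

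\subsection{Organisation}

Section~\ref{sec:prelim} fixes notation and tools. Section~\ref{sec:overview} states three building blocks, and Section~\ref{sec:oracle} derives both theorems from them. The building blocks are proved in Sections~\ref{sec:inner}--\ref{sec:skeleton}.

\section{Preliminaries}\label{sec:prelim}

We take $n$ to be sufficiently large, and logarithms are to base $2$. A machine can simulate several smaller machines of the same combined memory. In particular, the case $\gamma=1$ follows from the case $\gamma=1/2$, so we assume $\gamma<1$.

\subsection{Graph Notations}

We write $d=d_G$, and $G[X]$ for the subgraph induced by $X$. The \emph{weight matrix} $W$ has zero diagonal, the weight of $\{u,v\}$ at position $(u,v)$ if this is an edge, and $\infty$ elsewhere. Matrices are multiplied by the rule
\[
(P\star Q)(u,v)=\min_x\big(P(u,x)+Q(x,v)\big),
\]
and only their finite entries are stored. An \emph{$a$-spanner} of $G$ is a spanning subgraph $H$ with $d\le d_H\le a\cdot d$.

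\subsection{Useful Tools}

\begin{lemma}[{Spanners~\cite[Theorem~4.1]{FHO22}}]\label{lem:spanner}
Given an $n$-vertex undirected graph with polynomially bounded positive integer weights and an integer $1\le t\le\log n$, an $O(t)$-spanner with $\tilde O(n^{1+1/t})$ edges can be computed w.h.p.\ in $O(1)$ rounds of heterogeneous MPC with total memory $\tilde O(|E|+n)$.
\end{lemma}

The cited theorem bounds the expected size. Keeping the smallest of $O(\log n)$ parallel runs gives the form above.

\begin{lemma}[Selection and Look-Up]\label{lem:tools}
Suppose the small machines hold $\poly(n)$ key--value records of $O(1)$ words each. The following operations take $O(1)$ rounds and memory linear in the number of records and requests.
\begin{description}
\item[Selection:] For a given $j$, keep only the $j$ smallest records of each key, and number them $1,2,\dots$.
\item[Look-Up:] If the keys are distinct, every small machine may request $O(n^\gamma)$ keys, and it receives the records that have these keys.
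\end{description}
\end{lemma}

\begin{proof}
Sorting, and prefix sums under an associative operation, take $O(1)$ rounds and linear memory~\cite{Goo99,GSZ11}. For selection, sort by key and value, and count with a prefix sum that restarts at each new key. For look-up, sort records and requests together by key, placing each record before the requests for it. A prefix computation hands each request the last record preceding it. If the keys agree, that record is sent to the requesting machine.
\end{proof}

Our memory budget pays for $n$ small machines in addition to those holding the edges, so \emph{every vertex gets a small machine of its own}. We may assume $V=\{1,\dots,n\}$, since $M^*$ can rename the vertices and the new names can be looked up.

\subsection{A Connectivity Assumption}

As in~\cite{CQ26}, heavy edges let us assume that $G$ is connected. Let $w$ bound the weights, and join a new vertex to all others by edges of weight $n^2w$. Finite distances are unchanged and smaller than $nw$, while infinite distances become $2n^2w$. Hence a constant-approximate answer is at least $n^2w$ exactly when the original distance is infinite.

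From now on $G$ is connected, and $D=\poly(n)$ is a known number larger than all its weights and distances.

\section{Technical Overview}\label{sec:overview}

Let $k=\lceil n^{\gamma/4}\rceil$, so that $O(k^3)$ words fit on a small machine. For a nonempty set $A\subseteq V$ of \emph{centres}, define the \emph{radius} and the \emph{ball} of a vertex $u$ by
\[
r(u)=\min_{z\in A}d(u,z),\qquad B(u)=\{v: d(u,v)<r(u)\}.
\]
The triangle inequality gives
\begin{equation}\label{eq:lip}
|r(u)-r(v)|\le d(u,v).
\end{equation}
Call $A$ \emph{good} if $|B(u)|\le k$ for all $u$. Our main task is to compute the distance from each $u$ to every vertex of $B(u)$. We measure progress by the fraction of the radius within which distances are known.

\begin{definition}[Tables]
A \emph{table} is a $V\times V$ matrix $T$ over $\mathbb Z\cup\{\infty\}$ with zero diagonal and $T(u,v)\ge d(u,v)$ for all $u,v$. It is \emph{$\lambda$-exact} if $T(u,v)=d(u,v)$ whenever $d(u,v)<\lambda\, r(u)$.
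\end{definition}

The matrix $W$ is a table, and by the triangle inequality so is any product of tables. Entries above $D$ are never exact, and we always reset them to $\infty$. Thus each entry fits in $O(1)$ words.

\subsection{Building Blocks}

In the next three lemmas, a good set $A$ is given, and the model is that of Theorem~\ref{thm:hetero}.

The first lemma deals with the obstacle described in the introduction. The large machine does not send a separate list to each vertex. It sends out small clusters of \emph{total} size at most $2n$, chosen so that the inner part of each ball lies within a single cluster.

\begin{lemma}[Inner Balls]\label{lem:inner}
If $M^*$ holds an $O(\log n)$-spanner of $G$, then a $\lambda$-exact table with $O(nk)$ finite entries can be computed in $O(1)$ rounds, where $\lambda=\Omega(1/\log^3n)$.
\end{lemma}

The second lemma rests on a matrix product that squares the unknown fraction of the radius.

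\begin{lemma}[Whole Balls]\label{lem:whole}
Given $\lambda\in(0,1)$ and a $\lambda$-exact table with $O(nk)$ finite entries, a $1$-exact table with at most $k$ finite entries per row can be computed in $O(\log(1/\lambda)+\log\log n)$ rounds.
\end{lemma}

The third lemma reduces all remaining distances to distances between centres.

\begin{lemma}[Skeleton Graph, after~\cite{ASZ20}]\label{lem:skeleton}
Given a $1$-exact table with at most $k$ finite entries per row, $O(1)$ rounds suffice to compute $r(u)$ and a nearest centre $p(u)$ for every $u$, and a graph $G_S$ on $A$ with $O(|E|+nk)$ edges and polynomially bounded positive integer weights, such that for all $u,v\in V$,
\[
d(p(u),p(v))\le d_{G_S}(p(u),p(v))\le 8\,d(u,v)+2\,r(v).
\]
\end{lemma}

\subsection{Comparison with Prior Work}

\paragraph{Comparison with~\cite{CQ26}.}
The main new step is Lemma~\ref{lem:inner}. It removes the hierarchy of skeleton graphs, and with it the analysis of their sizes, their edge weights and the stretch accumulated across levels. It also lets one algorithm serve both memory regimes.

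\paragraph{Comparison with~\cite{BCC24}.}
Bui et al.\ observed that a shortcut across an inner ball, followed by one edge, covers a definite fraction of the remaining distance. They use this to bound the hop count of a hopset, and they prove separately that filtering is compatible with matrix powers. Both results are imported in~\cite{CQ26}. Lemma~\ref{lem:whole} builds on the same observation, but a single invariant replaces both results and needs no rule for breaking ties.

\paragraph{Comparison with~\cite{ASZ20}.}
The construction and stretch argument of Lemma~\ref{lem:skeleton} are due to Andoni et al., and we prove the lemma for completeness. Chang and Quek discuss this work but use a different skeleton graph, which has $O(|E|k^2)$ edges and treats vertices lying in many neighbourhoods separately. That size makes them sparsify $G$ first, which costs a second factor of $1/\gamma$ in the approximation.

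\section{$O(1)$-Approximate SSSP Oracles}\label{sec:oracle}

\subsection{Algorithm Description}

\begin{description}
\item[Step 1: Sample Centres.] $M^*$ puts each vertex in $A$ independently with probability $n^{-\gamma/5}$.
\item[Step 2: Compute the Balls.] Use Lemma~\ref{lem:spanner} with $t=\lfloor\log n\rfloor$ to place an $O(\log n)$-spanner of $G$ with $\tilde O(n)$ edges on $M^*$. Apply Lemmas~\ref{lem:inner} and~\ref{lem:whole} to obtain a $1$-exact table $T$.
\item[Step 3: Store a Sparse Skeleton.] Compute $r$, $p$ and $G_S$ by Lemma~\ref{lem:skeleton}. Apply Lemma~\ref{lem:spanner} to $G_S$ with $t=\lceil5/\gamma\rceil$ to obtain a $\sigma$-spanner $F$, where $\sigma=O(1/\gamma)$. Send $r$, $p$ and $F$ to $M^*$.
\end{description}

\paragraph{Answering Queries.}
Given a source $s$, the machine $M^*$ fetches row $s$ of $T$ and locally computes, for every $v\in V$,
\[
\delta(s,v)=\min\big\{\,T(s,v),\ \ r(s)+d_F(p(s),p(v))+r(v)\,\big\}.
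\]

\subsection{Correctness}

\begin{proof}[Proof of Theorem~\ref{thm:hetero}]
By a Chernoff bound, $|A|=\Theta(n^{1-\gamma/5})$ w.h.p. For each $u$, fix a set of $k$ vertices nearest to $u$. If one of them is sampled, then $|B(u)|\le k$. So $A$ is good except with probability at most $n(1-n^{-\gamma/5})^k\le n\exp(-n^{\gamma/20})$.

Since $n=\poly(|A|)$, Lemma~\ref{lem:spanner} applies to $G_S$ and succeeds w.h.p. The spanner $F$ has $\tilde O(n^{(1-\gamma/5)(1+\gamma/5)})\subseteq\tilde O(n)$ edges, so it fits on $M^*$. Step~2 takes $O(\log\log n)$ rounds, while the other steps and each query take $O(1)$ rounds. All steps use $\tilde O(|E|+n^{1+\gamma})$ total memory.

Both terms defining $\delta(s,v)$ are at least $d(s,v)$, the second because $d_F\ge d_{G_S}\ge d$ on $A$. If $v\in B(s)$, then the first term equals $d(s,v)$. Otherwise $r(s)\le d(s,v)$, and so $r(v)\le2d(s,v)$ by~\eqref{eq:lip}. Lemma~\ref{lem:skeleton}, applied to the pair $(v,s)$, gives $d_{G_S}(p(v),p(s))\le10\,d(s,v)$. Hence $\delta(s,v)\le(3+10\sigma)\,d(s,v)$.
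\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Run the same algorithm with $\gamma=c$. One near-linear machine acts as $M^*$, and each of the others simulates $\tilde\Theta(n^{1-c})$ small machines.
\end{proof}

\section{Computing Inner Balls}\label{sec:inner}

This section proves Lemma~\ref{lem:inner}. Let $H$ be the $a$-spanner held by $M^*$, where $a=O(\log n)$. Write $r_H(u)=\min_{z\in A}d_H(u,z)$, so that $r(u)\le r_H(u)\le a\,r(u)$. Set
\[
L=\lfloor\log n\rfloor+2,\qquad \lambda=\frac1{2a^2L},\qquad I(u)=\{v:d(u,v)<\lambda\,r(u)\}.
\]
We call $I(u)$ the \emph{inner ball} of $u$. It contains no centre, and it is empty if $u\in A$.

\paragraph{Construction.}
Starting from $U=V\setminus A$, the machine $M^*$ repeats the following until $U$ is empty.
\begin{enumerate}
\item Choose $x\in U$ with the largest $r_H(x)$. Let $\rho=r_H(x)/(aL)>0$, and for $j\ge0$ let
\[
U_j=\{v\in U:d_H(x,v)\le j\rho\}.
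\]
\item Find the least $j\ge0$ with $|U_{j+1}|\le2|U_j|$. Output $U_{j+1}$ as a \emph{cluster}, and remove $U_j$ from $U$.
\end{enumerate}
Each iteration removes at least $x$. The procedure needs only Dijkstra's algorithm on $H$, so it runs in polynomial time and $\tilde O(n)$ space.

\begin{claim}\label{clm:cover}
The clusters have total size at most $2n$, and each has at most $k$ vertices. For every $u\notin A$, some cluster contains $I(u)$.
\end{claim}

\begin{proof}
Each cluster is at most twice as large as the set removed with it, and the removed sets are disjoint. This bounds the total size.

By the minimality of $j$, we have $2^j\le|U_j|\le n$, so $j+1<L$. Every $v\in U_{j+1}$ therefore satisfies $d(x,v)\le d_H(x,v)<L\rho=r_H(x)/a\le r(x)$. So the cluster lies in $B(x)$ and has at most $k$ vertices.

Finally, consider the first iteration that removes a vertex $y$ of $I(u)$. At its start, $u\in I(u)\subseteq U$, so the choice of $x$ gives $r(u)\le r_H(u)\le r_H(x)$. For every $v\in I(u)$,
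\[
d_H(y,v)\le a\cdot d(y,v)\le 2a\lambda\,r(u)\le\frac{r_H(x)}{aL}=\rho .
\]
Since $y\in U_j$, it follows that $I(u)\subseteq U_{j+1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inner}]
There are at most $n$ clusters, of total size at most $2n$, so $M^*$ can send each to a different small machine in one round. The machine that receives $X$ looks up its at most $k^2$ vertex pairs in $E$ and computes all distances in $G[X]$. Using selection, set $T(u,v)$ to the minimum of $d_{G[X]}(u,v)$ over the clusters $X$ containing $u$ and $v$, or to $\infty$ if there are none. Set the diagonal to zero. This is a table with at most $n+\sum_X|X|^2\le n+2nk$ finite entries.

If $v\in I(u)$, then a shortest $u$--$v$ path in $G$ stays inside $I(u)$. By Claim~\ref{clm:cover} it lies in one cluster, so $T(u,v)=d(u,v)$.
\end{proof}

\section{Extending to Whole Balls}\label{sec:whole}

This section proves Lemma~\ref{lem:whole}.

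\paragraph{Construction.}
For a table $T$, the \emph{filtered} matrix $\overline T$ keeps $k$ smallest entries of each row, with ties broken arbitrarily, and has $\infty$ elsewhere. It is again a table, because the only zero in a row is on the diagonal. The algorithm repeats the update
\[
T\ \leftarrow\ \overline T\star\overline W\star\overline T .
\]

\paragraph{Correctness.}
In row $u$ of a table, the entries smaller than $r(u)$ lie in columns from $B(u)$, so there are at most $k$ of them. Hence every table $T$, including $W$, satisfies
\begin{equation}\label{eq:filter}
T(u,v)<r(u)\quad\Longrightarrow\quad\overline T(u,v)=T(u,v).
\end{equation}
In particular, filtering preserves $\lambda$-exactness for every $\lambda\le1$.

\begin{claim}\label{clm:square}
If $0<\eps<1$ and $T$ is a $(1-\eps)$-exact table, then $\overline T\star\overline W\star\overline T$ is $(1-\eps^2)$-exact.
\end{claim}

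\begin{proof}
Let $d(u,v)<(1-\eps^2)\,r(u)$. The product is a table, so it suffices to find $x,y$ with
\[
\overline T(u,x)+\overline W(x,y)+\overline T(y,v)=d(u,v).
\]
If $d(u,v)<(1-\eps)\,r(u)$, take $x=y=v$. Otherwise, since $r(u)>0$, a shortest $u$--$v$ path has consecutive vertices $x,y$ with
\[
d(u,x)<(1-\eps)\,r(u)\le d(u,y).
\]
The left inequality gives $\overline T(u,x)=d(u,x)$. By~\eqref{eq:lip},
\[
W(x,y)\le d(u,v)-d(u,x)<r(u)-d(u,x)\le r(x),
\]
so $\overline W(x,y)=W(x,y)$ by~\eqref{eq:filter}. Finally, using $1-\eps^2=(1-\eps)+\eps(1-\eps)$, the right inequality, and~\eqref{eq:lip},
\begin{align*}
d(y,v)=d(u,v)-d(u,y)&<(1-\eps)\,r(u)+\eps\,d(u,y)-d(u,y)\\
&=(1-\eps)\big(r(u)-d(u,y)\big)\le(1-\eps)\,r(y).
\end{align*}
Thus $\overline T(y,v)=d(y,v)$, and the three entries sum to $d(u,v)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:whole}]
Perform $\ell=\lceil\log(\lambda^{-1}\ln D)\rceil$ updates, and filter the result. By Claim~\ref{clm:square}, the output is $(1-\eps)$-exact for $\eps=(1-\lambda)^{2^\ell}\le1/D$. Distances are integers smaller than $D$, so every $v\in B(u)$ satisfies $d(u,v)\le r(u)-1<(1-\eps)\,r(u)$. The output is therefore $1$-exact.

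Each update takes $O(1)$ rounds by Lemma~\ref{lem:tools}. Indeed, filtering is a selection, after which we store the $j$th entry of row $u$ under the key $(u,j)$. A row can then be read with $k$ look-ups. The machine of $u$ reads row $u$ of $\overline T$, then the at most $k$ rows of $\overline W$ to which it points, and then the at most $k^2$ rows of $\overline T$ to which those point. These $O(k^3)$ entries determine row $u$ of the product.
\end{proof}

\section{Skeleton Graphs}\label{sec:skeleton}

This section proves Lemma~\ref{lem:skeleton}. Let $T$ be the given $1$-exact table.

\paragraph{Finding Nearest Centres.}
Form $W_A$ from $W$ by keeping, in each row, only one smallest entry among the columns in $A$. A finite entry $(u,z)$ of $T\star W_A$ has $z\in A$, and it is at least $d(u,z)\ge r(u)$. Moreover, row $u$ attains the value $r(u)$. For $u\in A$, it does so on the diagonal. For $u\notin A$, let $x$ be the last-but-one vertex of a shortest path from $u$ to $A$. Then $x\in B(u)$, so $T(u,x)=d(u,x)$, and row $x$ of $W_A$ has an entry of at most $r(u)-d(u,x)$. Hence the minimum of row $u$ of $T\star W_A$ is $r(u)$, and any column attaining it is a nearest centre $p(u)$.

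\paragraph{Construction.}
Let $Q$ be the entrywise minimum of $T$ and $W$. For each finite entry $Q(x,y)$, give $G_S$ an edge $\{p(x),p(y)\}$ of weight $r(x)+Q(x,y)+r(y)$. Drop loops, and keep only the lightest among parallel edges. Then for all $x,y\in V$,
\begin{equation}\label{eq:edge}
d_{G_S}(p(x),p(y))\le r(x)+Q(x,y)+r(y).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:skeleton}]
We obtain $W_A$ by looking up which columns lie in $A$ and making a selection. The machine of $u$ then finds $r(u)$ and $p(u)$ with $O(k)$ look-ups. Each of the $O(|E|+nk)$ finite entries of $T$ and $W$ becomes a candidate edge once $r$ and $p$ have been looked up at its two ends, and a selection removes parallel edges. This takes $O(1)$ rounds, and all weights are positive integers of at most $3D$.

By the triangle inequality, each edge of $G_S$ weighs at least the distance in $G$ between its ends. This proves the lower bound.

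We prove the upper bound by induction on $d(u,v)$, the case $u=v$ being trivial. If $v\in B(u)$, then~\eqref{eq:edge} and~\eqref{eq:lip} give
\[
d_{G_S}(p(u),p(v))\le r(u)+d(u,v)+r(v)\le2\,d(u,v)+2\,r(v).
\]
Otherwise, let $y$ be the first vertex after $u$ on a shortest $u$--$v$ path with $d(u,y)\ge r(u)$, and let $x$ be its predecessor. Either $x=u$ or $x\in B(u)$, so $T(u,x)=d(u,x)$. By~\eqref{eq:lip}, both $r(x)$ and $r(y)$ are at most $2\,d(u,y)$. Applying~\eqref{eq:edge} to $(u,x)$ and to $(x,y)$ yields
\[
d_{G_S}(p(u),p(y))\le r(u)+2\,r(x)+r(y)+d(u,y)\le8\,d(u,y).
\]
Since $d(y,v)<d(u,v)$, induction gives $d_{G_S}(p(y),p(v))\le8\,d(y,v)+2\,r(v)$. Adding the last two inequalities completes the proof.
\end{proof}

\end{document}
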